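# A Short Convergence Proof for Inner Convex Approximation Methods in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Scutari, Facchinei, Lampariello, and Song for the NOVA algorithm, a feasible method for smooth problems with nonconvex objective and constraints. Besides the usual descent estimate, the proof consists of one separation argument and one scalar recursion. It uses neither multipliers of the subproblems nor any continuity of their solution map, and it treats constant and diminishing step-sizes together. It also gives a stronger conclusion: with diminishing step-sizes, *every* limit point is stationary, without the additional Lipschitz and compactness hypotheses of the original theorem.

## I. Introduction

Consider the problem

$$
\min_x\ U(x)\quad\text{s.t.}\quad x\in\mathcal X\triangleq\{x\in\mathcal K:\ g_j(x)\le 0,\ j=1,\dots,m\},\tag{$\mathcal P$}
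$$

where $\mathcal K$ is closed and convex, and $U,g_1,\dots,g_m$ are smooth but possibly nonconvex. The iNner cOnVex Approximation (NOVA) algorithm of Scutari, Facchinei, Lampariello, and Song [1] minimizes, at each iteration, a strongly convex model of $U$ over a convex subset of $\mathcal X$, and then steps toward the minimizer. The main result of that paper, [1, Th. 2], establishes feasibility of the iterates and subsequential convergence to stationary points. Its hardest claim is that all limit points are stationary when the step-size tends to zero.

Earlier analyses bearing on this claim fall into three groups: 1) proofs based on Hölder continuity of the subproblem solution, as in [1] and in later work on related methods [2], [3]; 2) proofs for majorization schemes with unit step-size [4], [5]; and 3) abstract results on line-search methods [6]. The first group needs sensitivity theory and extra Lipschitz conditions. The second does not cover diminishing step-sizes, and the third concerns unconstrained problems. Sec. III-B compares these works with ours and identifies the ideas we borrow.

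The proof given here works in a small ball around a single limit point. Its main features are: i) it relies only on the minimum principle, the descent lemma, and the separation of a point from a convex set; ii) one argument covers both step-size rules of [1]; and iii) it recovers every assertion of [1, Th. 2] from fewer hypotheses.

Sec. II lists the assumptions and explains the idea. Sec. III states the algorithm and the theorem, and Sec. IV concludes. The complete proof is in Appendices A and B.

## II. Technical Preliminaries and Main Idea

Given $y\in\mathcal X$, the algorithm solves the subproblem

$$
\min_x\ \tilde U(x;y)\quad\text{s.t.}\quad x\in\mathcal X(y)\triangleq\{x\in\mathcal K:\ \tilde g_j(x;y)\le0,\ j=1,\dots,m\},\tag{$\mathcal P_y$}
$$

where $\tilde U,\tilde g_j:\mathcal K\times\mathcal X\to\mathbb R$. Gradients of these functions are always taken in the first argument. We label the hypotheses as in [1].

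**Assumption 1.**

- A1) $\mathcal K\subseteq\mathbb R^n$ is nonempty, closed, and convex;
- A2) $U,g_1,\dots,g_m$ are of class $C^1$ on $\mathcal K$;
- A3) $\nabla U$ is $L_{\nabla U}$-Lipschitz on $\mathcal K$;
- A4) $U(x)\to+\infty$ as $\|x\|\to\infty$ in $\mathcal K$.

**Assumption 2 (On $\tilde U$).** Each $\tilde U(\cdot\,;y)$ is of class $C^1$, and there is $c_{\tilde U}>0$ such that, for all $x,z\in\mathcal K$ and $y\in\mathcal X$:

- B1) $(x-z)^T\big(\nabla\tilde U(x;y)-\nabla\tilde U(z;y)\big)\ge c_{\tilde U}\|x-z\|^2$;
- B2) $\nabla\tilde U(y;y)=\nabla U(y)$;
- B3) $\nabla\tilde U$ is jointly continuous on $\mathcal K\times\mathcal X$.

**Assumption 3 (On the $\tilde g_j$).** For all $j$, $x\in\mathcal K$, and $y\in\mathcal X$:

- C1) $\tilde g_j(\cdot\,;y)$ is convex on $\mathcal K$;
- C2) $\tilde g_j(y;y)=g_j(y)$;
- C3) $g_j(x)\le\tilde g_j(x;y)$;
- C4) $\tilde g_j$ is jointly continuous on $\mathcal K\times\mathcal X$;
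- C5) $\tilde g_j(\cdot\,;y)$ is differentiable at $y$, with $\nabla\tilde g_j(y;y)=\nabla g_j(y)$.

Two further hypotheses of [1] are **not** needed here. One is C6, the joint continuity of $\nabla\tilde g_j$. The other is Assumption 4, which requires each $\tilde g_j$ to be Lipschitz and $\nabla\tilde U$ to be uniformly Lipschitz in each argument.

We use three textbook facts (see, e.g., [7]).

- *Minimum principle.* If $u$ minimizes $f$ over a convex set $S$ and $f$ is differentiable at $u$, then $\nabla f(u)^T(z-u)\ge0$ for all $z\in S$.
- *Descent lemma.* Under A1–A3, $U(z)\le U(x)+\nabla U(x)^T(z-x)+\frac{L_{\nabla U}}2\|z-x\|^2$ for all $x,z\in\mathcal K$.
- *Separation.* If a nonempty convex set $C\subseteq\mathbb R^p$ does not contain the origin, there is $\mu\ne0$ such that $\mu^Tt\ge0$ for all $t\in C$.

For $y\in\mathcal X$, the set $\mathcal X(y)$ is closed and convex by A1, C1, and C4. Conditions C2 and C3 give

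$$
y\in\mathcal X(y)\subseteq\mathcal X.\tag{1}
$$

The strongly convex problem $\mathcal P_y$ therefore has exactly one solution $\hat x(y)$, and the minimum principle reads

$$
\nabla\tilde U(\hat x(y);y)^T\big(z-\hat x(y)\big)\ge0\qquad\forall z\in\mathcal X(y).\tag{2}
$$

The proof tests (2) at just two points. The choice $z=y$ gives descent. The second choice is a fixed point $z$, attached to a nonstationary point $\bar x$, and it shows that $\|\hat x(y)-y\|$ is bounded away from zero for $y$ near $\bar x$. Near $\bar x$, each step then lowers $U$ by at least a fixed multiple of its length. If $\bar x$ were a limit point, too little decrease would eventually remain for the iterates to leave the neighborhood. Yet they cannot stay in it, because the step-sizes are not summable.

### A. Regularity conditions

For $\bar x\in\mathcal X$, let $\bar J\triangleq\{j\in\{1,\dots,m\}:g_j(\bar x)=0\}$ and $N_{\mathcal K}(\bar x)\triangleq\{v\in\mathbb R^n:v^T(x-\bar x)\le0\ \ \forall x\in\mathcal K\}$.

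**Definition 1.** A point $\bar x\in\mathcal X$ is a *Fritz John point* if there are nonnegative numbers $\mu_0$ and $\mu_j$, $j\in\bar J$, not all zero, such that

$$
0\in\mu_0\nabla U(\bar x)+\sum_{j\in\bar J}\mu_j\nabla g_j(\bar x)+N_{\mathcal K}(\bar x).\tag{3}
$$

It is *stationary* if such numbers exist with $\mu_0>0$ (equivalently, after scaling, with $\mu_0=1$). It is *regular* if no such numbers exist with $\mu_0=0$.

These are the notions of stationarity and regularity used in [1]. Regularity is the Mangasarian–Fromovitz constraint qualification.

**Assumption 5.** Every point of $\mathcal X$ is regular.

Under Assumption 5, the Fritz John points are exactly the stationary points.

## III. Algorithmic Framework and Convergence

The method of [1] and its convergence theorem are as follows.

> **Algorithm 1: NOVA [1].**
>
> **Data:** $x^0\in\mathcal X$ and step-sizes $\gamma^\nu\in(0,1]$. For $\nu=0,1,\dots$:
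>
> (S.1) Stop if $x^\nu$ is stationary.
>
> (S.2) Solve $\mathcal P_{x^\nu}$ and put $d^\nu\triangleq\hat x(x^\nu)-x^\nu$.
>
> (S.3) Put $x^{\nu+1}=x^\nu+\gamma^\nu d^\nu$.

**Theorem 2.** *Let Assumptions 1–3 and 5 hold, and let $\{x^\nu\}$ be generated by Algorithm 1.*

*(a) Every iterate satisfies $x^\nu\in\mathcal X(x^\nu)\subseteq\mathcal X$.*

*(b) Suppose that*

$$
\sum_\nu\gamma^\nu=+\infty\qquad\text{and}\qquad L_{\nabla U}\,\limsup_{\nu\to\infty}\gamma^\nu<2c_{\tilde U}.\tag{4}
$$

*Then either the algorithm stops at a stationary point, or $\{x^\nu\}$ is an infinite bounded sequence all of whose limit points are stationary.*

*(c) If (4) holds and the algorithm does not stop, no limit point is a local maximum of $U$ on $\mathcal X$ (nor, therefore, on $\mathcal K$).*

*Proof.* See Appendices A and B. ∎

### A. Discussion of Theorem 2

*1) On the step-size rules.* The theorem in [1] considers the rules

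$$
0<\inf_\nu\gamma^\nu\le\sup_\nu\gamma^\nu\le\gamma^{\max}\le1,\qquad \gamma^{\max}L_{\nabla U}<2c_{\tilde U},\tag{5}
$$

and

$$
\gamma^\nu\in(0,1],\qquad\gamma^\nu\to0,\qquad\sum_\nu\gamma^\nu=+\infty.\tag{6}
$$

It asserts feasibility, boundedness, and the exclusion of local maxima. Under (5), it asserts that every limit point is stationary. Under (6), it asserts that at least one limit point is stationary, and that all are if Assumption 4 holds and $\mathcal X$ is compact.

Each of (5) and (6) implies (4), and a bounded infinite sequence has a limit point. Hence Theorem 2 contains all these assertions, and it shows that Assumption 4 and compactness can be dropped.

*2) On the approximations.* Theorem 2 covers cases in which $\hat x$ is not Hölder continuous. Take $\mathcal K=\mathbb R$, $m=1$, $g_1\equiv\tilde g_1\equiv-1$, $U(x)=x^2/2$, and

$$
\tilde U(x;y)=y(x-y)+\frac{h(y)}2(x-y)^2,\qquad h(y)=1+\frac1{\log(e+1/|y-1|)},\qquad h(1)=1.
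$$

Since $h$ is continuous and $h\ge1$, Assumptions 1–3 and 5 hold. However, $\hat x(y)=y-y/h(y)$ satisfies no Hölder condition at $y=1$.

*3) On regularity.* In the proof of part (b), Assumption 5 serves only to identify Fritz John points with stationary points. Without it, the same proof shows that every limit point is a Fritz John point, so every regular limit point is stationary.

*4) On the directions.* In [1], stationarity of all limit points is deduced from $d^\nu\to0$. Our proof does not need this property, but it can be recovered afterwards.

**Corollary 3.** *Under Assumptions 1–3 and 5 and condition (4), if the algorithm does not stop, then $d^\nu\to0$.*

*Proof.* See Appendix C. ∎

### B. Related works

*– Proofs through sensitivity analysis.* The proof in [1] uses five lemmas and an auxiliary theorem. Drawing on [8]–[10], it establishes the Aubin property of $\mathcal X(\cdot)$, then a Hölder estimate for projections onto $\mathcal X(y)$, and then a Hölder estimate for $\hat x$. A study of the oscillations of $\|d^\nu\|$ gives $d^\nu\to0$. Separately, [1, Th. 11] shows that the constraint qualification persists in the subproblems, bounds their multipliers, and passes to the limit in their KKT systems. The later analyses [2], [3] also use Hölder continuity of the direction to reach all limit points. From [1] we keep only the feasibility and descent computations, which are reproduced in full. The nonsmooth and inexact extension [11] is not treated here.

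*– Separation and strictly feasible points.* The first step of Lemma 4 is the theorem of the alternative of Fan, Glicksberg, and Hoffman [12], whose short proof is included. That a Slater point of the limiting subproblem remains feasible for nearby subproblems is used for unit-step methods in [4, Th. 3.4]; see also [5]. In [4] it is combined with Robinson's error bound to approximate every feasible point of the limiting subproblem. Here one point suffices, because it is chosen to give a descent direction as well. Proving uniform progress near a point that violates the Fritz John conditions is classical for feasible direction methods [13].

*– Nonsummable step-sizes.* The closest result known to us is due to Khanh, Mordukhovich, and Tran [6, Lemma 3.1 and Cor. 3.5], who credit earlier arguments of Kiwiel and of Burke and Lin. For unconstrained methods with step-sizes as in (4), they show that each limit point is approached along a subsequence on which $d^\nu\to0$. Combining their lemma with the limit argument of [1, Th. 11] would also remove Assumption 4 and compactness, although we have not seen this stated. That route retains the multiplier analysis and C6. It also needs a preliminary proof that $\liminf\|d^\nu\|=0$ and an analysis of the exits of the iterates from a ball. In our proof, Lemma 4 replaces the multiplier analysis, and inequality (11) replaces the other two steps.

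The quantity in (11), a distance plus a multiple of the objective gap, is borrowed from the capture argument in Łojasiewicz-type convergence proofs [14], [15]. No Łojasiewicz inequality is assumed here.

## IV. Conclusions

Convergence of NOVA follows from sufficient decrease and one local fact: the search direction is bounded away from zero near any regular nonstationary point. This fact requires a single test point and no stability theory for the subproblems. Consequently, constant and diminishing step-sizes give the same conclusions under the same assumptions on the approximations.

## Appendix

Appendix A proves the only lemma we need, and Appendix B proves Theorem 2. Appendix C is not used in that proof. Assumptions 1–3 are in force throughout.

### A. Intermediate result

**Lemma 4.** *If $\bar x\in\mathcal X$ is not a Fritz John point, there is $r>0$ such that*

$$
y\in\mathcal X,\quad\|y-\bar x\|<r\qquad\Longrightarrow\qquad\|\hat x(y)-y\|\ge r.
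$$

*Proof.* Define convex functions on $\mathcal K$ by $f_0(x)\triangleq\nabla U(\bar x)^T(x-\bar x)$ and $f_j(x)\triangleq\tilde g_j(x;\bar x)$, $j=1,\dots,m$. We first show that some $z\in\mathcal K$ satisfies

$$
f_j(z)<0,\qquad j=0,\dots,m.\tag{7}
$$

Otherwise, the nonempty convex set

$$
C\triangleq\{t\in\mathbb R^{m+1}:\ \text{there is }x\in\mathcal K\text{ with }t_j>f_j(x)\text{ for }j=0,\dots,m\}
$$

does not contain the origin, so some $\mu\ne0$ satisfies $\mu^Tt\ge0$ on $C$. Letting one coordinate of $t$ tend to $+\infty$ shows that each $\mu_j\ge0$. Letting $t_j\downarrow f_j(x)$ for all $j$ shows that $\ell\triangleq\sum_{j=0}^m\mu_jf_j$ is nonnegative on $\mathcal K$.

By C2, $\ell(\bar x)=\sum_{j=1}^m\mu_jg_j(\bar x)$ is a sum of nonpositive terms, so each term is zero. Thus $\mu_j=0$ for every inactive constraint, and $\bar x$ minimizes $\ell$ over $\mathcal K$. The minimum principle and C5 now give (3), contrary to the hypothesis. This proves (7).

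Fix such a $z$, and consider the inequalities

$$
\nabla\tilde U(u;y)^T(z-u)<0,\qquad\tilde g_j(z;y)<0,\quad j=1,\dots,m.\tag{8}
$$

At $u=y=\bar x$ they reduce to (7), by B2. By B3 and C4, there is $r>0$ such that they hold for all $u\in\mathcal K$ and $y\in\mathcal X$ at distance less than $2r$ from $\bar x$.

Let $y\in\mathcal X$ with $\|y-\bar x\|<r$. Then $z\in\mathcal X(y)$, so by (2) the first inequality in (8) fails at $u=\hat x(y)$. Hence $\|\hat x(y)-\bar x\|\ge2r$, and therefore $\|\hat x(y)-y\|\ge r$. ∎

### B. Proof of Theorem 2

**Proof of statement (a).** If $x^\nu\in\mathcal X$, then $x^\nu\in\mathcal X(x^\nu)\subseteq\mathcal X$ by (1). The convex set $\mathcal X(x^\nu)$ also contains $\hat x(x^\nu)$, so it contains $x^{\nu+1}$. The claim follows by induction.

**Proof of statement (b).** Assume that the algorithm does not stop. Using B1 and B2, and then (2) with $z=y=x^\nu$, we obtain

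$$
\nabla U(x^\nu)^Td^\nu\le\nabla\tilde U(\hat x(x^\nu);x^\nu)^Td^\nu-c_{\tilde U}\|d^\nu\|^2\le-c_{\tilde U}\|d^\nu\|^2.\tag{9}
$$

By (4), there are $\zeta>0$ and $\bar\nu$ such that $c_{\tilde U}-\gamma^\nu L_{\nabla U}/2\ge\zeta$ for all $\nu\ge\bar\nu$. The descent lemma and (9) give

$$
U(x^{\nu+1})\le U(x^\nu)-\zeta\gamma^\nu\|d^\nu\|^2,\qquad\nu\ge\bar\nu.\tag{10}
$$

Thus $\{x^\nu\}$ is bounded, by A4. Let $\bar x$ be any limit point. It belongs to the closed set $\mathcal X$. By (10) and continuity, $\{U(x^\nu)\}_{\nu\ge\bar\nu}$ is nonincreasing with limit $U(\bar x)$.

Suppose that $\bar x$ is not a Fritz John point. Take $r$ from Lemma 4 and define, for $\nu\ge\bar\nu$,

$$
W^\nu\triangleq\|x^\nu-\bar x\|+\frac2{\zeta r}\big(U(x^\nu)-U(\bar x)\big)\ \ge\ \|x^\nu-\bar x\|.
$$

Whenever $W^\nu<r$, the lemma gives $\|d^\nu\|\ge r$. The triangle inequality and (10) then yield

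$$
W^{\nu+1}-W^\nu\le\gamma^\nu\|d^\nu\|\Big(1-\frac{2\|d^\nu\|}r\Big)\le-r\gamma^\nu,\tag{11}
$$

and in particular $W^{\nu+1}<r$.

Since $W^\nu\to0$ along a subsequence, some $\nu_0\ge\bar\nu$ has $W^{\nu_0}<r$. By induction, (11) holds for all $\nu\ge\nu_0$. As $\sum_\nu\gamma^\nu=+\infty$, this forces $W^\nu\to-\infty$, which contradicts $W^\nu\ge0$. Hence $\bar x$ is a Fritz John point, and it is stationary by Assumption 5.

**Proof of statement (c).** Since the algorithm does not stop, no iterate is stationary, so by Assumption 5 none is a Fritz John point. Lemma 4, applied at $x^\nu$ with $y=x^\nu$, gives $d^\nu\ne0$. For any limit point $\bar x$ and all $\nu\ge\bar\nu$, (10) then implies

$$
U(x^\nu)>U(x^{\nu+1})\ge U(\bar x).
$$

Every neighborhood of $\bar x$ therefore contains a feasible point with a strictly larger objective value. ∎

### C. Proof of Corollary 3

By (9), $\|d^\nu\|\le\|\nabla U(x^\nu)\|/c_{\tilde U}$, so $\{(x^\nu,d^\nu)\}$ is bounded. It suffices to show that $\bar d=0$ for each of its limit points $(\bar x,\bar d)$.

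Since $x^\nu+d^\nu\in\mathcal X(x^\nu)$, conditions A1 and C4 give $\bar x+\bar d\in\mathcal X(\bar x)$. For $j\in\bar J$, conditions C1, C2, and C5 then give

$$
\nabla g_j(\bar x)^T\bar d\le\tilde g_j(\bar x+\bar d;\bar x)\le0.
$$

By Theorem 2, (3) holds at $\bar x$ with $\mu_0=1$. Taking the inner product with $\bar d$ and using $\bar x+\bar d\in\mathcal K$, we get $\nabla U(\bar x)^T\bar d\ge0$. Passing to the limit in (9) gives $\nabla U(\bar x)^T\bar d\le-c_{\tilde U}\|\bar d\|^2$. Hence $\bar d=0$. ∎
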